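# Input Design by Redaction

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regulator can steer an algorithm toward fairness by garbling its inputs, but the standard construction replaces each person's record with a recommendation. What can be achieved if all but $k$ of the $n$ entries of every record must be passed on intact? We show that, for an arbitrary distribution of the data, this requirement is approximately equivalent to a single mandatory disclosure. The population splits into boundedly many cells such that (1) no way of altering $k$ entries conceals the cell, and (2) merely blanking $k$ entries replicates every garbling that discloses the cell. Both statements hold up to an error $\varepsilon$, for all $k$ outside boundedly many ranges $[2^j,2^{j+1})$. The bounds depend only on $\varepsilon$ and the number $d$ of type-group pairs. We then ask when the requirement is approximately without loss. With two actions, the critical budget is the largest distance between two non-negligible subpopulations. With independent entries, the worst-case budget for replicating every garbling has order $d\sqrt{n\log(1/\varepsilon)}$, for small $\varepsilon$, large $n$ and $d\ge16$.

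## 1 Introduction

In 2018, Pennsylvania enacted a law that automatically seals certain old, low-level convictions. Federal law similarly removes most adverse items from credit reports after seven years. Rules of this kind withhold a few entries from a file, chosen according to what the file contains, and leave the rest alone. As files grow to thousands of entries, it is natural to doubt that such rules can matter. An algorithm denied one entry may recover its content from the others (Gillis, 2022).

The theory of input design is more optimistic. Liang, Lu and Mu (2022) study a designer who cares about fairness and accuracy and who garbles the inputs available to an agent who cares only about accuracy. With two actions, the designer can implement every point of the fairness-accuracy frontier that the agent weakly prefers to having no information. Their proof, however, discards the entire record and hands the agent a recommended action. It leaves open how much of this power belongs to a regulator who must keep the data largely intact.

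We study this question by giving the designer a budget. She may blank at most $k$ of the $n$ entries of each record, and she may not falsify any. The agent knows her policy and draws every possible inference from it, including from the location of the blanks. We make no assumption about how the entries are related to each other, to the outcome, or to group identity.

Our main result, Theorem 1, says that this combinatorial constraint has a simple form. For all but a bounded number of orders of magnitude of $k$, there is a partition of the population into boundedly many cells with two properties, each holding up to a small error. First, the cell is *indelible*: the agent can recover it after any $k$ entries are changed, even falsely. Second, everything else is under the designer's control: blanking $k$ entries replicates any garbling that discloses the cell. The same partition serves for all loss functions, action sets and agents.

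The fairness-accuracy tradeoff under a budget can therefore be read off cell by cell. Up to small tolerances, the designer can implement the algorithms that the agent would obey if he were also told the cell. With two actions, the single constraint of Liang, Lu and Mu becomes one constraint per cell. The theorem also implies that, at these budgets, permission to falsify entries adds almost nothing to permission to blank them.

The second half of the paper asks when the budget is without loss. For two actions, Theorem 2 gives the threshold for every distribution of records. It is the largest distance between two subpopulations of non-negligible size. With independent entries this distance is $O(\sqrt n)$, so longer records allow the designer to intervene in a *smaller* share of each. Nor does she need to conceal group identity. If records reveal the group and entries are independent within groups, the same budget approximately reaches any feasible pair of errors that gives each group a fixed improvement on its best constant decision.

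Finally, Theorem 3 finds the worst-case budget for replicating all garblings of independent entries. It is sharp up to a constant factor in the number of entries, the number of types and the error, when the first two are large enough and the error is small.

These are existence results for a designer who knows the distribution and can commit to a randomized rule that depends on the whole record. The constants in Theorem 1 are large, so it is a statement about very long records. Theorems 2 and 3 have no exceptional budgets.

### 1.1 Related Literature

We build on the model of Liang, Lu and Mu (2022), developed further in Liang et al. (2024). It belongs to the literature on information design (Kamenica and Gentzkow, 2011; Doval and Smolin, 2024). Our work relates to earlier research in four ways.

First, several papers restrict a sender to disclosing true features. Dughmi et al. (2015) study the computation of such policies in auctions. Closest is Antić and Chakraborty (2024), who show that with two actions the optimal selection of facts is a bipartite matching problem, and who characterize when the sender obtains his ideal decisions. The proof of Theorem 2 uses pairings of this kind. Theorem 1 has a different scope, since it describes the attainable information structures themselves and so covers all decision problems at once.

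Second, other papers constrain the channel. Le Treust and Tomala (2019) limit how much can be transmitted, while we limit how much can be withheld. Jia, Wang and Xu (2026) require independent coordinates to be garbled separately and find that the loss can be large. Calmon et al. (2017) compute fair transformations of data under a distortion constraint. Theorem 1 reduces a hard distortion constraint to a familiar problem, that of a receiver with some information of his own (Bergemann and Morris, 2016).

Third, it is known that hiding or changing about $\sqrt n$ independent inputs can sway a *fixed* decision rule (Bar-Joseph and Ben-Or, 1998; Mahloujifar, Diochnos and Mahmoody, 2019). Our agent re-optimizes against the policy. Ye, Cho and El Rouayheb (2020) use erasures to conceal given entries of a genome from a Bayesian observer. Concealment corresponds to one target garbling, the uninformative one.

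Finally, we borrow three techniques. The choice of a scale at which a quadratic potential has stabilized comes from the regularity lemma of Szemerédi (1978). The sequential coupling behind Theorem 3 is that of Marton (1996), applied to several measures. Writing a message by adding blanks is a form of the write-once coding of Rivest and Shamir (1982). The idea that a high-dimensional distribution may concentrate around a nontrivial factor appears in Gromov (1999).

## 2 Framework

### 2.1 Setup and Notation

An individual has a *record* $X=(X_1,\dots,X_n)$ in a finite product set, a finite-valued *type* $Y$, and a *group* $G\in\{r,b\}$. Let $\mu$ be the distribution of $X$ and let $p_g=\mathbb P(G=g)>0$. The pair $\theta=(Y,G)$ takes $d$ values. The *distance* between two records is the number of entries in which they differ. The distance between two sets of records is the smallest distance between their members.

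An *algorithm* $f$ assigns to each record a distribution over a finite action set $\mathcal A$. Given a loss $\ell(a,y)\in[0,1]$, its group errors are
$$e_g(f)=\mathbb E[\ell(f(X),Y)\mid G=g].$$
The *fairness-accuracy frontier* consists of the feasible error pairs that cannot be improved in one of $e_r$, $e_b$ and $|e_r-e_b|$ without being worsened in another.

The designer commits to a *garbling* $T$, a finite-valued signal that is independent of $\theta$ given $X$. The agent observes $T$, forms the posterior $\pi_T=\mathbb P(\theta=\cdot\mid T)$, and minimizes the expectation of his own loss $L(a,\theta)\in[0,1]$. In the leading case he minimizes $\alpha_re_r+\alpha_be_b$ with positive weights. He is *Utilitarian* if $L=\ell$.

We write $\|\cdot\|$ for the $\ell_1$ norm and $|\cdot|$ for the Euclidean norm.

*Definition 1.* A garbling $T'$ *$\varepsilon$-replicates* $T$ if the distributions of $\pi_{T'}$ and $\pi_T$ can be coupled so that $\mathbb E\|\pi_{T'}-\pi_T\|\le\varepsilon$.

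### 2.2 Edits and Redactions

*Definition 2.* A *$k$-edit* is a garbling $T=(T_1,\dots,T_n)$ that always differs from $X$ in at most $k$ entries. A *$k$-redaction* is a $k$-edit in which every changed entry is replaced by a blank symbol $*$.

Edits allow noise, coarsening and falsification. A *ban* is a redaction that blanks the same entries for everyone. The next example shows that a small redaction can do what no ban can.

*Example 1.* Let $n$ be odd and let the entries be independent fair signs. Group identity is an independent fair coin, $Y$ and the action are binary, the loss is misclassification, and the agent is Utilitarian. The probability that $Y=1$ is:

| | $\sum_iX_i>0$ | $\sum_iX_i<0$ |
|---|---|---|
| $G=r$ | $5/8$ | $0$ |
| $G=b$ | $5/8$ | $2/3$ |

If a share $v$ of negative records is accepted (given action 1), then $e_b-e_r=(1-2v)/3$. The efficient way to equalize errors is to accept all positive records and half of the negative ones. The agent accepts only if he puts probability at least $4/7$ on a positive sum. Under any ban, symmetry implies that this happens for at most half the population. Hence $v\le3/7$, and the gap is at least $1/21$.

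Now take all positive records and a random half of the negative ones, and blank $|\sum_iX_i|$ randomly chosen entries of the majority sign. The visible entries are tied, and the agent puts probability $2/3$ on a positive sum. He accepts exactly the redacted records. Errors are equalized efficiently, with fewer than $\sqrt n$ blanks per record on average.

## 3 What Redaction Can Hide

Section 3.1 defines the kind of information that survives every edit. Section 3.2 shows that it is the only obstacle facing the designer, and Section 3.3 applies this to fairness and accuracy.

### 3.1 Key Property: Indelibility

We identify a partition of the records with the random variable $W$ that names the cell containing $X$.

*Definition 3.* A partition $W$ is *$(k,\varepsilon)$-indelible* if, after removing a set of records of probability at most $\varepsilon$, records in different cells are at distance greater than $2k$.

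For instance, a trait is indelible if it is reflected in many more than $2k$ entries of each record.

**Lemma 1.** *Let $W$ be $(k,\varepsilon)$-indelible and let $T$ be any $k$-edit. Then $W$ can be guessed from $T$ with error probability at most $\varepsilon$, and $T$ $4\varepsilon$-replicates $(W,T)$.*

### 3.2 Characterization of Redactions

A *dyadic range* is a set of budgets of the form $[2^j,2^{j+1})$.

**Theorem 1.** *For every $d$ and $\varepsilon\in(0,1/2]$ there is a constant $C$ with the following property. For every $n$ and every joint distribution of $(X,Y,G)$, and for every budget $1\le k\le n$ outside at most $C$ dyadic ranges, there is a partition $W$ with at most $C$ cells such that:*

*(a) $W$ is $(k,\varepsilon)$-indelible;*

*(b) for every garbling $T$, some $k$-redaction $\varepsilon$-replicates $(W,T)$.*

Call such a budget *regular*. By Lemma 1 and the theorem, three families of signals coincide up to $O(\varepsilon)$ at a regular budget: the $k$-redactions, the $k$-edits, and the unrestricted garblings that disclose $W$. There are about $\log_2n$ dyadic ranges. The proof bounds the number of exceptional ones by $\varepsilon^{-O(d)}$, whatever the length of the record and the size of its alphabets.

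The difficulty is that the ability to pool records is not transitive. A record may be close to two others that are far apart, so there is no evident way to form cells. Indeed, some exceptional budgets are unavoidable.

*Example 2.* There are three equally likely records $x,x',x''$, each with its own type. The middle one is at distance $m$ from the others, which are at distance $2m$ from each other. If $m\le k<2m$ and $\varepsilon<1/3$, an indelible partition must put all three in one cell. But no $k$-redaction pools $x$ with $x''$. Every posterior is then at least $2/3$ from the prior, and the uninformative garbling cannot be replicated.

The proof finds the cells through an optimization problem. Take the redaction with budget $k/2$ that reveals the least, in a quadratic sense, about the posterior the agent would hold with the full record. Suppose that nearby records often received different assessments under this redaction. Merging their signals would then reveal much less, at a budget of $3k$. The potential is bounded, so such a drop can occur in only boundedly many dyadic ranges.

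At every other budget, nearby records receive nearly the same assessment, and the rounded assessment is an indelible partition. The redaction reveals almost nothing relevant beyond this partition. The designer can then convey any further message through a few extra blanks.

### 3.3 Fairness and Accuracy under a Budget

Say that $f$ is *$\gamma$-obedient given $W$* if, conditional on any cell and any action that $f$ recommends there with positive probability, each other action raises the agent's expected loss by at least $\gamma$.

**Corollary 1.** *Let $k$ be regular, with partition $W$.*

*(a) If $f$ is $\gamma$-obedient given $W$ with $\gamma>0$, there is a $k$-redaction under which every best response gives each group $g$ an error within $(\varepsilon+\varepsilon/\gamma)/p_g$ of $e_g(f)$.*

*(b) If $f$ is induced by a best response to a $k$-edit, then no deviation that depends on the cell and the recommended action gains the agent more than $\varepsilon$.*

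With two actions, obeying one recommendation is equivalent to doing at least as well as the opposite constant action. Liang, Lu and Mu (2022, Lemma 1) use this to show that unrestricted garblings implement $\mathcal E\cap H$. Here $\mathcal E$ is the feasible set of error pairs, and $H$ is the halfspace where $\alpha_re_r+\alpha_be_b$ is no larger than under the better constant action.

Let $\mathcal E_w$ be the set of feasible contributions of cell $w$ to the error pair, and let $H_w$ be the corresponding halfspace. The algorithms that are $0$-obedient given $W$ generate exactly the Minkowski sum
$$\sum_w(\mathcal E_w\cap H_w).$$
This set replaces $\mathcal E\cap H$ under a regular budget, up to the tolerances in Corollary 1. An unrestricted designer can use the agent's gains in one part of the population to make him accept losses in another. A designer with a budget can do so only within a cell.

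## 4 When Redaction Is Without Loss

### 4.1 Two Actions

Let $\mathcal A=\{0,1\}$, and write $f(x)$ for the probability of action 1. The *margin* of $f$ is the agent's gain relative to no information:
$$\gamma(f)=\min_a\mathbb E\,L(a,\theta)-\mathbb E\,L(f(X),\theta).$$
Unrestricted garblings implement precisely the algorithms with nonnegative margin.

*Definition 4.* The *separation* $\operatorname{sep}(\delta)$ of $\mu$ is the largest distance between two sets of records that each have probability at least $\delta$.

**Theorem 2.** *Fix any distribution $\mu$ of records and any $\delta\in(0,1/2]$.*

*(a) Suppose $\operatorname{sep}(\delta)<k\le n$. For every distribution of $(Y,G)$ given $X$, every agent, and every $f$ with $\gamma(f)>\delta$, there is a $k$-redaction under which every best response induces an algorithm $f'$ with $\mathbb E|f'(X)-f(X)|\le2\delta$.*

*(b) Suppose $k<\operatorname{sep}(\delta)$. For some distribution of $(Y,G)$ given $X$, with misclassification loss and a Utilitarian agent, the frontier contains a point with equal errors and margin at least $\delta/12$. Yet every $k$-redaction yields the same errors as no regulation, with a gap of at least $2\delta/3$.*

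In part (a), each record at which the agent would resist the designer's decision is paired with a nearby record at which he favors it. A positive margin means that the favorable records cannot be used up. Whatever remains unpaired is far from a large set, and so must be rare.

**Corollary 2.** *The conclusion of Theorem 2(a) holds for $k\le n$ in either of the following cases:*

*(a) the entries are independent and $k>\sqrt{2n\log(1/\delta)}$;*

*(b) $k>\sqrt{2n(K+\log2)/\delta}$, where $K$ is the relative entropy of $\mu$ with respect to the product of its marginals.*

With independent entries and $\delta=0.01$, it suffices to blank 304 of ten thousand entries, or 3,035 of a million. By part (b), a vanishing share of the record suffices whenever $K=o(n)$. Neither bound restricts how types and groups depend on the record.

### 4.2 When Group Identity Cannot Be Hidden

Group identity may be reflected in so many entries that it is indelible. This need not defeat the designer. Let $\underline e_g$ be group $g$'s smallest feasible error, and let $e_g^0$ be its error under its best constant action.

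**Corollary 3.** *Suppose there are two actions, $X$ reveals $G$, entries are independent within each group, and the agent minimizes a positively weighted sum of group errors. If $\sqrt{2n\log(1/\delta)}<k\le n$, then every pair satisfying $\underline e_g\le e_g<e_g^0-\delta$ for both groups is implemented by a $k$-redaction to within $2\delta$ in each coordinate.*

Suppose $\underline e_r\le\underline e_b$. When $X$ reveals $G$, every frontier point has $e_r\le e_b=\underline e_b$ (Liang, Lu and Mu, 2022, Proposition 1). So the corollary covers the whole frontier if $\underline e_b<\min\{e_r^0,e_b^0\}-\delta$. This is true even if every single entry reveals the group.

### 4.3 Arbitrary Decision Problems

With more actions, or several agents using the same data, the designer may need to control the whole posterior. The budget then depends on the number of types.

**Theorem 3.** *There are absolute constants $C_0,c_0,\varepsilon_0>0$ such that:*

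*(a) If the entries are independent, $\varepsilon\le1/2$, and $C_0d\sqrt{n\log(1/\varepsilon)}\le k\le n$, then every garbling is $\varepsilon$-replicated by a $k$-redaction.*

*(b) If $d\ge16$, $\varepsilon\le\varepsilon_0$, and $n\ge d^2\log(1/\varepsilon)$, then there are a distribution with independent entries and a garbling that no $k$-redaction with $k<c_0d\sqrt{n\log(1/\varepsilon)}$ can $\varepsilon$-replicate.*

Above the bound in (a), the partition in Theorem 1 can be taken to have a single cell. The linear dependence on $d$ has two sources. A pool may need about $d$ records, and each may have to come from a class whose probability is exponentially small in $d$. Each source contributes a factor $\sqrt d$.

## 5 Extensions

**More groups and more agents.** Theorems 1 and 3(a) treat $\theta$ as an arbitrary variable with $d$ values, so they allow any number of groups. Because they replicate posteriors, one redaction can serve all agents whose losses depend on $\theta$.

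**Other measures of distortion.** Put any metric on the records. Call a garbling *$k$-local* if records that can produce the same signal are within distance $k$. Theorem 1 holds for $k$-local garblings, with $k$ ranging over the positive reals. In the proof, define $V$ using local garblings, release the unordered pair itself in Step 2, and release $U$ itself in Step 4. The triangle inequality replaces the count of blanks.

**Simple rules.** Our blanks are visible, and their pattern carries part of the message. The rules come from optimization problems whose size can be exponential in $n$. We leave open what can be achieved by rules that must be short or monotone, or whose deletions must be invisible. Lemma 1 still limits any such rule that changes at most $k$ entries.

## A Proofs for Results in Main Text

### A.1 Preliminaries and Proof of Lemma 1

**Lemma A.1.** *If $W$ can be guessed from $T$ with error probability $p$, then for any finite random variable $\xi$,*
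$$\mathbb E\|\mathbb P(\xi=\cdot\mid T,W)-\mathbb P(\xi=\cdot\mid T)\|\le4p.$$

*Proof.* Fix $T=t$ and let $p_t$ be the conditional error probability. Learning that the guess is correct moves the conditional law by at most $2p_t$. The other values of $W$ have total probability $p_t$ and move it by at most 2. Average over $t$. □

To prove Lemma 1, note that two records that can produce the same $k$-edit are within distance $2k$. If neither was removed in Definition 3, they lie in the same cell. Guessing this cell is correct unless $X$ was removed. Now apply Lemma A.1 with $\xi=\theta$.

The following notation is used for Theorems 1 and 3. Given $\eta\in(0,1/2]$, partition the simplex of posteriors into $M\le(5/\eta)^d$ sets of $\ell_1$ diameter at most $\eta$, which is possible by the usual volume bound. Call the index of the set containing a posterior its *label*. Choose a point $z_\lambda$ in the set with label $\lambda$.

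Let $\Lambda$ be the label of $\pi_X$. For a garbling $T$, let $q_T=\mathbb P(\Lambda=\cdot\mid T)$. Write $z(q)=\sum_\lambda q(\lambda)z_\lambda$. Since $\pi_T=\mathbb E[\pi_X\mid T]$,
$$\|\pi_T-z(q_T)\|\le\eta,\qquad\|z(q)-z(q')\|\le\|q-q'\|.\tag{A.1}$$

**Lemma A.2.** *Let $\kappa=M-1$, or let $\kappa$ be any integer with $2^\kappa>M(n+\log M)$. Suppose a garbling $U$ determines a label $S$ and a $k_0$-redaction, where $k_0+\kappa\le n$. Then some $(k_0+\kappa)$-redaction $R$ satisfies*
$$\mathbb E\|\pi_R-z_S\|\le\mathbb E\|\pi_U-z_S\|.$$

*Proof.* We first find a map from subsets of $\{1,\dots,n\}$ to labels such that any set of size at most $n-\kappa$ can be given any label by adding at most $\kappa$ elements. For $\kappa=M-1$, use cardinality modulo $M$. In the other case, choose the map uniformly at random. Each such set has at least $2^\kappa$ permitted enlargements, so the probability of failure is at most $2^nM\exp(-2^\kappa/M)<1$.

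Enlarge the set of blanks so that its label is $S$. The result $R$ is a function of $U$ and determines $S$. Hence $\pi_R-z_S=\mathbb E[\pi_U-z_S\mid R]$, and Jensen's inequality applies. □

### A.2 Proof of Theorem 1

Set
$$\eta=\frac{\varepsilon}{44},\qquad\beta=\frac{\eta^2}{2M^2},\qquad\tau=\frac{\eta\beta^2}{4}.$$
We ignore records of probability zero.

**Step 1: Choice of budget.** For real $t\ge0$, let $V(t)$ be the minimum of $\mathbb E|q_R|^2$ over redactions with at most $t$ blanks. The minimum exists by compactness. The function $V$ is nonincreasing and takes values in $[0,1]$. We prove the conclusion for every $k$ satisfying
$$2M\le k\le n,\qquad V(k/2)-V(3k)\le\tau.\tag{A.2}$$

If the last inequality fails somewhere in $[2^j,2^{j+1})$, then $V(2^{j-1})-V(2^{j+3})>\tau$. These differences sum over $j$ to at most 4. So at most $4/\tau+\log_2(2M)+1$ dyadic ranges contain a budget $k\le n$ that violates (A.2).

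Fix $k$ satisfying (A.2). Let $R^*$ attain $V(k/2)$, and put
$$Q=q_{R^*},\qquad\phi(x)=\mathbb E[Q\mid X=x].$$

**Step 2: Nearby records receive similar assessments.** Let $(X,X')$ be any exchangeable pair of records with marginal $\mu$ that is always within distance $2k$. Apply the optimal redaction independently to each, obtaining $R^*,R'$ and assessments $Q,Q'$. We claim that
$$\mathbb E|Q-Q'|^2\le4\tau.\tag{A.3}$$

Define a new redaction as follows. Draw $R^*$ from the true record. Then draw $R'$ from its conditional law given $R^*$, making no further use of the true record. Display the entries on which $R^*$ and $R'$ show the same value, and blank the rest.

This is a further blanking of $R^*$, so it is a redaction of the true record. Every possible pair $(R^*,R')$ is consistent with two records within distance $2k$. Hence there are at most $k/2+k/2+2k=3k$ blanks.

In this construction $\Lambda$ is independent of $R'$ given $R^*$, and $(R^*,R')$ is exchangeable. The law of $\Lambda$ given the unordered pair is therefore $(Q+Q')/2$. The new redaction is a function of that pair, so
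$$V(3k)\le\mathbb E\left|\frac{Q+Q'}2\right|^2=V(k/2)-\frac14\,\mathbb E|Q-Q'|^2.$$
This proves (A.3). Taking $X'=X$ gives the first inequality below, and Jensen's inequality gives the second for every pair as above:
$$\mathbb E|Q-\phi(X)|^2\le2\tau,\qquad\mathbb E|\phi(X)-\phi(X')|^2\le4\tau.\tag{A.4}$$

**Step 3: The partition.** Say that $x$ and $x'$ *conflict* if they are within distance $2k$ and $|\phi(x)-\phi(x')|>\beta$. Among symmetric nonnegative weights on ordered conflicting pairs whose row sums are at most $\mu$, choose one of greatest total mass. Put the remaining mass of $\mu$ on the diagonal. This defines an exchangeable pair, so by (A.4) the total conflicting mass is at most $4\tau/\beta^2=\eta$.

Remove each record $x$ whose conflicting weights sum to $\mu(x)$. These records have probability at most $\eta$. By maximality, no two remaining records conflict.

Next, cover $\mathbb R^M$ by a grid of cubes of side $\eta/M$. Under a uniformly random shift of the grid, a given point is within $\beta$ of a cube boundary with probability at most $2\beta M^2/\eta=\eta$. Fix a shift for which this happens to $\phi(X)$ with probability at most $\eta$, and remove those records too.

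Let $W$ be the cube containing $\phi(X)$. It takes at most $(M/\eta+2)^M$ values. Remaining records in different cells have $\phi$-values more than $\beta$ apart. They do not conflict, so their distance exceeds $2k$. We removed probability at most $2\eta$, which proves (a).

**Step 4: Replication.** We first show that $R^*$ says little about $\Lambda$ beyond $W$. By (A.4) and the choice of grid, the cube containing $Q$ differs from $W$ with probability at most $\eta+2\tau/\beta^2\le2\eta$. Lemma A.1 gives $\mathbb E\|q_{(R^*,W)}-Q\|\le8\eta$.

Also $\mathbb E\|Q-\phi(X)\|\le\sqrt{2M\tau}\le\eta$, and $\|\phi(X)-c_W\|\le\eta$, where $c_W$ is the center of the cube. Thus $\mathbb E\|q_{(R^*,W)}-c_W\|\le10\eta$. By Jensen's inequality the same bound holds for $q_W$. Hence
$$\mathbb E\|q_{(R^*,W)}-q_W\|\le20\eta.\tag{A.5}$$

Fix a garbling $T$, and let $S_0$ be the label of $\pi_{(W,T)}$. Using fresh randomness, draw $S$ from the conditional law of $S_0$ given $(W,\Lambda)$. Then $U=(R^*,W,S)$ is a garbling, and $(W,\Lambda,S)$ has the same law as $(W,\Lambda,S_0)$.

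Let $P$ be the law of $(R^*,W,\Lambda,S)$. Define $P'$ by keeping the law of $(R^*,W)$, drawing $\Lambda$ from $q_W$, and drawing $S$ by the same rule as before. By (A.5), $\|P-P'\|\le20\eta$. Under $P'$, the law of $\Lambda$ given $U$ is $q_{(W,S)}$. Therefore
$$\mathbb E\|q_U-q_{(W,S)}\|=\sum_u\|P(u,\cdot)-P(u)P'(\cdot\mid u)\|\le2\|P-P'\|\le40\eta.$$

The posterior $\pi_{(W,S_0)}$ is an average of posteriors with label $S_0$, so it is within $\eta$ of $z_{S_0}$. By (A.1) and equality of laws, $\|z(q_{(W,S)})-z_S\|\le2\eta$. Another use of (A.1) gives $\mathbb E\|\pi_U-z_S\|\le43\eta$.

Apply Lemma A.2 with $\kappa=M-1$. Since $k/2+M\le k\le n$, we obtain a $k$-redaction $R$ with $\mathbb E\|\pi_R-z_S\|\le43\eta$. Finally, $S$ and $S_0$ have the same law, and $\|\pi_{(W,T)}-z_{S_0}\|\le\eta$. Coupling so that $S=S_0$ shows that $R$ $44\eta$-replicates $(W,T)$. □

### A.3 Proof of Corollary 1

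For (a), let $T$ be the action recommended by $f$. Take $R$ from Theorem 1(b) and couple it with $(W,T)$ as in Definition 1. Whenever $\|\pi_R-\pi_{(W,T)}\|<\gamma$, the action $T$ is the unique best response at $\pi_R$. This fails with probability at most $\varepsilon/\gamma$.

For any signal and response, $p_ge_g$ is the expectation of $\sum_y\pi(y,g)\ell(a,y)$. The two values of $p_ge_g$ therefore differ by at most $\varepsilon+\varepsilon/\gamma$.

For (b), the agent could carry out the deviation using the guess of $W$ from Lemma 1. This cannot improve on his best response. Using $W$ itself changes his loss only on an event of probability at most $\varepsilon$. □

### A.4 Proof of Theorem 2

**Part (a).** Let $\Delta(x)=\mathbb E[L(0,\theta)-L(1,\theta)\mid X=x]$. The individuals intended for action 1 have measure $m(x)=\mu(x)f(x)$, and $\sum_xm(x)\Delta(x)\ge\gamma(f)$. Put $c=\gamma(f)-\delta>0$ and $u=\Delta-c$. Then $u\le1$ and $\sum_xm(x)u(x)\ge\delta$.

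A *pair* consists of mass from a record with $u<0$ and mass from a record with $u>0$, at distance at most $k-1$, in proportions that make the average of $u$ zero. Pack the greatest possible total mass of pairs into $m$. This is a finite linear program.

Let $A$ and $B$ be the sets of records with unpaired mass and with $u<0$ and $u>0$, respectively. The integral of $u$ over the unpaired mass is still at least $\delta$, so $\mu(B)\ge\delta$. By maximality, every member of $A$ is at distance at least $k>\operatorname{sep}(\delta)$ from $B$. Hence $\mu(A)<\delta$. Call the unpaired mass in $A$ *exceptional*.

Treat every unpaired record as a pool by itself. In each pair and each nonexceptional singleton, the average of $\Delta$ is at least $c$. Repeat the construction for action 0, with $1-f$ and $-\Delta$. Reassign the exceptional mass, which totals less than $2\delta$, to an action that the agent weakly prefers at its record.

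For each pool, blank the entries on which its records differ. If necessary, blank one more common entry so that the parity of the number of blanks equals the assigned action. This uses at most $k\le n$ blanks.

All pools that produce a given signal weakly favor the action named by its parity. The preference is strict if any of them is nonexceptional. So every best response takes the intended action on all nonexceptional mass.

**Part (b).** Choose sets $A,B$ at distance greater than $k$ with $\mu(A)\ge\mu(B)\ge\delta$. Let $G$ be an independent fair coin. Use the probabilities in Example 1, with $A$ in place of the positive records and $B$ in place of the negative ones. Elsewhere, let $Y$ be a fair coin in both groups.

Then $\Delta$ equals $1/4$ on $A$, $-1/3$ on $B$, and zero elsewhere. No $k$-redaction pools $A$ with $B$, so the agent always accepts $A$ and rejects $B$. The resulting gap is $2\mu(B)/3$.

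Accepting all of $A$ and half of $B$ equalizes the errors. It also minimizes $e_r+3e_b$, which does not depend on decisions in $B$. It therefore lies on the frontier. Its gains over the two constant actions are $\mu(A)/4-\mu(B)/6$ and $\mu(B)/6$, and both are at least $\delta/12$. □

### A.5 Proofs of Corollaries 2 and 3

We use the transportation inequality of Marton (1996): if $\nu_0$ is a product distribution, any $\nu$ can be coupled with it at expected distance at most $\sqrt{n\,\mathrm{KL}(\nu\|\nu_0)/2}$. Let $\nu_0$ be the product of the marginals of $\mu$, and write $\mu_A=\mu(\cdot\mid A)$. By the triangle inequality, the distance between $A$ and $B$ is at most
$$\sqrt{n\,\mathrm{KL}(\mu_A\|\nu_0)/2}+\sqrt{n\,\mathrm{KL}(\mu_B\|\nu_0)/2}.$$

Under independence, $\mathrm{KL}(\mu_A\|\nu_0)=\log(1/\mu(A))$. In general,
$$\mu(A)\,\mathrm{KL}(\mu_A\|\nu_0)+\mu(A^c)\,\mathrm{KL}(\mu_{A^c}\|\nu_0)\le K+\log2,$$
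because the left side is $K$ plus the entropy of the indicator of $A$. These bounds on $\operatorname{sep}(\delta)$ give Corollary 2.

For Corollary 3, choose for each group an algorithm with error $e_g$, by mixing its optimal algorithm with its best constant action. Within the group, with $L=\ell$, this algorithm has margin greater than $\delta$. Apply the construction in Section A.4 to each group separately. Each pool lies in one group, so the agent's positive weights do not change the action it favors. Signals from different groups may coincide, but they then have the same parity and favor the same action. □

### A.6 Proof of Theorem 3

**Lemma A.3.** *Suppose the entries are independent and $A_1,\dots,A_N$ each have probability at least $\delta$. Then there are records $x^j\in A_j$ that all agree outside at most $\sqrt{2nN\log(1/\delta)}$ entries.*

*Proof.* Generate records with laws $\mu(\cdot\mid A_j)$ together, one entry at a time. At entry $i$, let $h_j$ be the density, relative to the marginal $\mu_i$, of the $j$th record's entry given its own past. Couple the $N$ entries so that they all agree with probability $\int\min_jh_j\,d\mu_i$. The probability of disagreement is at most
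$$\int\max_j(1-h_j)_+\,d\mu_i\le\Big(\sum_j\int(1-h_j)_+^2\,d\mu_i\Big)^{1/2}\le\Big(2\sum_j\int h_j\log h_j\,d\mu_i\Big)^{1/2}.$$
The last step uses $h\log h-h+1\ge(1-h)_+^2/2$.

By the chain rule, the expected entropy terms for record $j$ sum over $i$ to $\log(1/\mu(A_j))$. The Cauchy–Schwarz inequality bounds the expected number of disagreements by $\sqrt{2nN\log(1/\delta)}$. Some realization does at least as well. □

**Part (a).** Set $\eta=\varepsilon/12$. Fix $T$ and let $S$ be the label of $\pi_T$. By (A.1), $\|z(q_S)-z_S\|\le2\eta$.

For each value of $S$, consider the polytope of distributions $q$ over labels with $z(q)=z(q_S)$. It is defined by nonnegativity and $d$ linear equations, which imply that $q$ sums to one. Its vertices therefore have at most $d$ nonzero coordinates. Write $q_S$ as a mixture of at most $M$ vertices, and split the signal accordingly by a randomization depending on $(S,\Lambda)$. This gives at most $M^2$ refined signals $t$. Each involves at most $d$ labels and has $\|z(q_t)-z_S\|\le2\eta$.

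Set aside the refined signals of probability below $\eta/M^2$. Within each remaining signal, set aside the labels of conditional probability below $\eta/d$. The total mass set aside is at most $2\eta$. Let $\bar q_t$ be $q_t$ renormalized on the remaining labels, so that $\|\bar q_t-q_t\|\le2\eta$. Put
$$k_0=\sqrt{2nd\log(dM^2/\eta^3)}.$$

A *pool* for $t$ consists of one record from each remaining label, with masses proportional to $\bar q_t$, such that these records agree outside at most $k_0$ entries. Pack the greatest possible mass of pools into the measure $\mathbb P(X=\cdot\,,t)$.

The unpacked fraction is the same in every remaining label. If it were at least $\eta$, the records with unpacked mass in each label would have $\mu$-probability at least $\eta^3/(dM^2)$. Lemma A.3 would then supply another pool, contradicting maximality. So all but $3\eta$ of the population belongs to pools. By (A.1), each pool's posterior is within $5\eta$ of $z_S$.

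Let $U$ report $S$ together with the individual's pool, or with her full record if she is in none. Then $\mathbb E\|\pi_U-z_S\|\le5\eta+6\eta$. Blanking the disagreements in each pool gives a $k_0$-redaction determined by $U$. Lemma A.2, with $\kappa=O(\log M+\log n)$, yields a redaction that $12\eta$-replicates $T$.

It remains to count the blanks. The hypothesis implies $n\ge\log(1/\varepsilon)$, and $\log M=O(d\log(1/\varepsilon))$. Hence $k_0+\kappa=O(d\sqrt{n\log(1/\varepsilon)})$, which is at most $k$ when $C_0$ is large enough.

**Part (b).** Let $m=\lfloor d/8\rfloor\ge2$ and $N=\lfloor\frac14\log_2(1/\varepsilon)\rfloor$. Let $h$ be the largest odd integer with $1+m^2Nh\le n$. The assumption on $n$ gives $h\ge n/(2m^2N)$.

One entry of the record is an address $J$, uniform on $\{1,\dots,m\}$. There are also $m^2N$ blocks of $h$ independent fair signs, indexed by $(j,i,l)$ with $j,i\le m$ and $l\le N$. All other entries are constant. Let $\sigma_{jil}\in\{0,1\}$ indicate that a block has positive sum, and put $\rho_i=\sum_l2^{-l}\sigma_{Jil}$.

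With probability $1/2$, the type is $Y=J$. Otherwise it is $(I,B)$, where $I$ is uniform on $\{1,\dots,m\}$ and $B$ is binomial with two trials and success probability $\rho_I$. The group is an independent fair coin, so $\theta$ takes at most $8m\le d$ values. The target garbling is $T=(\sigma_{Jil})_{i,l}$. It is independent of $J$ and determines every $\rho_i$.

Suppose a $k$-redaction $R$ $\varepsilon$-replicates $T$. Since $Y=J$ half of the time,
$$\mathbb E\|\mathbb P(J=\cdot\mid R)-\text{uniform}\|\le2\varepsilon.\tag{A.6}$$

At a posterior $\pi$ over $Y$, the first two moments of $\rho_i$ are $m\pi(i,1)+2m\pi(i,2)$ and $2m\pi(i,2)$. The average over $i$ of the posterior variance of $\rho_i$ is thus a 6-Lipschitz function of $\pi$, and it vanishes at the posteriors of $T$. Hence
$$\frac1m\sum_i\mathbb E\operatorname{Var}(\rho_i\mid R)\le6\varepsilon.$$
Round $\mathbb E[\rho_i\mid R]$ to the nearest possible value of $\rho_i$, and let $\hat\sigma_{il}$ be its digits. By Chebyshev's inequality, for a uniformly random $(i,l)$,
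$$\mathbb P(\hat\sigma_{il}\ne\sigma_{Jil})\le\zeta:=24\cdot4^N\varepsilon\le24\sqrt\varepsilon.$$

Call block $(j,i,l)$ *stuck* if no way of filling its blanks gives it the value $\hat\sigma_{il}$. This event is determined by $R$. If block $(J,i,l)$ is stuck, then $\hat\sigma_{il}$ is wrong. By (A.6), a uniformly random block is therefore stuck with probability at most $\zeta+\varepsilon$.

By the Paley–Zygmund inequality, a block's sum has absolute value at least $\sqrt h/2$ with probability at least $3/16$. So with probability at least $3/64$, a random block has $j\ne J$, has $\sigma_{jil}\ne\sigma_{Jil}$, and has absolute sum at least $\sqrt h/2$. If in addition $\hat\sigma_{il}$ is correct and the block is not stuck, refilling its blanks can reverse the sign of its sum. It must then contain at least $\sqrt h/4$ blanks.

For small $\varepsilon_0$ we have $2\zeta+\varepsilon\le1/64$, so this happens with probability at least $1/32$. Summing over blocks,
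$$k\ge\frac{m^2N\sqrt h}{128}\ge\frac{m\sqrt{nN/2}}{128}\ge c_0d\sqrt{n\log(1/\varepsilon)}.\qquad\square$$
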